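\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{framed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
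\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\sloppy

\centerline{\Large \bf Quantum State Redistribution}
\centerline{\Large \bf for Injective von Neumann Factors}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In quantum state redistribution, Alice hands part of her system to Bob. Both have side information, and all correlations with a reference must survive. In finite dimensions, the optimal entanglement-assisted rate for independent and identical copies is half the conditional mutual information [Devetak and Yard (2008)], and a strong converse holds even with feedback [Berta, Christandl and Touchette (2016)]. We prove both statements with no bound on dimension, entropy or energy. The reference, and Bob's system before and after the transfer, can be arbitrary injective (hyperfinite) factors on a separable Hilbert space. We assume that the reference is split from Bob and that Alice holds the commutant of the two. This covers every pure state on four separable Hilbert spaces. It also covers the type III$_1$ local algebras of quantum field theory, where the transmitted system need not be a tensor factor, and where our protocol needs no entanglement assistance. The proof rests on a semicontinuity property of the asymptotic rate, which we derive from the Julia--Wolff--Carath\'eodory theorem. Injectivity cannot be dropped: for every separable type II$_1$ factor we construct a source with zero conditional mutual information that can be redistributed by one-way communication at a finite rate if and only if the factor is injective.
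\end{abstract}


\section{Introduction}

Quantum state redistribution concerns a pure state on four systems. Alice holds $A$ and $C$, Bob holds $B$, and a reference $R$ is out of their reach. They want to move $C$ to Bob and leave the global state unchanged. Suppose that the systems are finite-dimensional, that entanglement is free, and that the parties have many independent and identical (iid) copies. Then the optimal number of qubits that Alice sends per copy is
\begin{align}\label{eq:dy}
q=\frac12 I(C;R|B)=\frac12\big[H(R|B)-H(R|BC)\big]\,.
\end{align}
The converse is due to Luo and Devetak~\cite{LD09}, and achievability to Devetak and Yard~\cite{DY08,YD09}. Berta, Christandl and Touchette~\cite{BCT16} gave one-shot bounds in terms of smooth entropies. They also showed that below the rate~\eqref{eq:dy} the error tends to one exponentially fast, even if Bob may talk back for free. Further one-shot protocols appear in~\cite{AJW18,ABJNT21}, and strong converse exponents are studied in~\cite{GBT26}. All of this work is finite-dimensional.

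The conditional mutual information has a much wider range. It is often finite when the entropies in its definition are not, and Shirokov~\cite{Shi16} has extended it to all states on separable Hilbert spaces. In quantum field theory, infinite entropies are the rule. Under standard assumptions the observables of a region form an injective factor of type III$_1$~\cite{BDF87}, which has no density matrices. When Bob's region grows, his algebra grows from $\cN$ to some $\cM\supset\cN$, and in general there is no system $C$ with $\cM=\cN\otimes\cL(C)$. One can nevertheless ask how many qubits it takes to move the boundary between Alice and Bob.

Several tools of quantum Shannon theory are available in this generality. These include smooth entropies~\cite{FAR11,BFS16}, equipartition theorems~\cite{FAR11,FGR22}, entropy duality~\cite{BGR26}, and embezzlement of entanglement~\cite{LSWW24}. We are not aware of a coding theorem for state redistribution. The difficulty is that the standard protocols cut $C^{\otimes n}$ into pieces whose sizes are entropies, and these can be infinite even when~\eqref{eq:dy} is zero. Truncating the source does not help directly. An error made on one copy is amplified by taking $n$ copies, so the truncation has to depend on $n$, whereas the finite-dimensional theorem needs $n$ to be large for the given truncation.

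In this paper we determine the optimal rate when $\cN\subset\cM$ and the reference algebra $\cR$ are injective factors on a separable Hilbert space. We assume that $\cR$ and $\cM$ generate their tensor product (the split property), and that Alice holds all operators that commute with Bob and the reference. The rate is
\begin{align}\label{eq:main}
q=\frac12 I(\cM;\cR|\cN)\,,\qquad I(\cM;\cR|\cN):=\sup_{\cR\to S}\big[H(S|\cN)-H(S|\cM)\big]\,,
\end{align}
where the supremum is over channels from the reference to finite-dimensional systems $S$. Every larger rate is achieved with a single message (Theorem~\ref{th:ach}). At every smaller rate the error tends to one exponentially fast, even with free feedback (Theorem~\ref{th:conv}). If Araki's mutual information $I(\cR;\cN)$ is finite, then
\begin{align}\label{eq:diff}
I(\cM;\cR|\cN)=I(\cR;\cM)-I(\cR;\cN)\,.
\end{align}

Two cases deserve mention. For four separable Hilbert spaces all our assumptions hold automatically, so~\eqref{eq:dy} is valid for every pure state, with Shirokov's extension on the right. In a quantum field theory with injective local factors, the assumptions hold when the reference region is split from Bob's final region. Alice's algebra is that of the remaining region whenever Haag duality holds for it. If $\cN$ is of type III$_1$, then~\eqref{eq:main} is also the rate without entanglement assistance.

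Injectivity is a real restriction. To every separable type II$_1$ factor $\cP$ we associate a source with $I(\cM;\cR|\cN)=0$, in which $\cN=\cP\otimes\cP$ has index two in $\cM$. If $\cP$ is not injective, every one-way protocol has error at least some constant, however long the message is and whatever entanglement is shared (Theorem~\ref{th:noninj}). The validity of the Devetak--Yard formula for this source therefore characterizes the hyperfinite II$_1$ factor.

The main step of the proof is a semicontinuity property (Proposition~\ref{prop:lsc}). Given any sequence of finite-dimensional sources with bounded conditional mutual information, one block length works for infinitely many of them. To show this we control the one-shot cost by a bounded analytic function on a strip, whose boundary derivative is the conditional mutual information. The function is known from work on R\'enyi conditional mutual information and on recoverability~\cite{BSW15,Wil15,JRSWW18}, and is the one used by Yang~\cite{Yan26}. We combine it with the protocol of~\cite{BCT16} and, following a suggestion made there, with an embezzling state~\cite{vDH03}. Our use of that state to remove weights from sums of operators adapts an idea of Regev and Vidick~\cite{RV14}. Such sums are related to one-way communication in~\cite{CJPP15,GBT26}. The counterexample is modeled on the role of the flip automorphism in Connes' classification~\cite{Con76}.

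Section~\ref{sec:prel} collects notation and the results that we quote. Section~\ref{sec:modular} is finite-dimensional and proves the semicontinuity property. In Section~\ref{sec:ach} we define the task for von Neumann algebras and prove achievability. Section~\ref{sec:conv} contains the strong converse and the counterexample, and Section~\ref{sec:concl} lists open questions.


\section{Preliminaries}\label{sec:prel}

Roman capitals denote finite-dimensional systems. We write $|A|$ for the dimension of $A$ and $\cL(A)$ for its matrix algebra. Calligraphic capitals such as $\cN$ denote von Neumann algebras, $\cN'$ is the commutant, and $\otimes$ is the von Neumann tensor product~\cite{Tak}. A channel from $\cP$ to $\cS$ is a normal unital completely positive map $\cS\to\cP$. Logarithms are to base two. Complex powers of a density matrix are taken on its support and vanish on its kernel.

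The fidelity $F(\varphi,\chi)$ of two positive functionals on a unital C$^*$-algebra is the supremum of $|\langle\xi|\zeta\rangle|$ over vectors that represent them in a common representation~\cite{Uhl76}. For fixed representing vectors, it is the maximum of $|\bra{\xi}v\ket{\zeta}|$ over contractions $v$ in the commutant~\cite{Alb83}. It is monotone in each argument. The purified distance $P:=\sqrt{1-F^2}$ is a metric on states, does not increase under unital completely positive maps, and satisfies $\frac12\|\varphi-\chi\|\le P(\varphi,\chi)\le\|\varphi-\chi\|^{1/2}$~\cite{BFS16}. We use the same formula for $P$ when one argument is sub-normalized.

\subsection{Injective Factors}

Let $\cW$ be the Araki--Woods factor of type III$_1$. We use three facts about it.
\begin{itemize}
\item[(W1)] Every injective type III$_1$ factor with separable predual is isomorphic to $\cW$. In particular, $\cP\otimes\cW\cong\cW$ for every injective factor $\cP$ with separable predual~\cite{Con76,Haa87}.
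\item[(W2)] The factor $\cW$ is an infinite tensor product of matrix algebras with respect to a product state~\cite{AW68}. For $\cP\cong\cW$ we can thus write $\cP=\cP_l\otimes\cP_l^c$, where the matrix algebras $\cP_l$ increase and generate $\cP$, and $\cP_l^c\cong\cW$. Let $\omega_l^{\cP}$ be the product state on $\cP_l^c$, and let $E_l^{\cP}:=\id\otimes\omega_l^{\cP}:\cP\to\cP_l$. Vectors with a product tail are dense, so every normal state $\rho$ on any $\cS\otimes\cP$ satisfies
\begin{align}\label{eq:tail}
\lim_{l\to\infty}\big\|\rho\circ(\id\otimes E_l^{\cP})-\rho\big\|=0\,.
\end{align}
\item[(W3)] Any two normal states on $\cW$ are unitarily equivalent up to an arbitrarily small error in norm~\cite{CS78}.
\end{itemize}

\subsection{Entropy Measures}

Araki's relative entropy $D$ is monotone under channels. For normal states, it is the limit of its restrictions to any increasing sequence of subalgebras that generates the algebra~\cite{OP93}. We refer to this as martingale convergence. For a normal state $\rho$ on $\cR\otimes\cP$ or on $\cL(S)\otimes\cP$, respectively, we set
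\begin{align}
I(\cR;\cP):=D\big(\rho\,\|\,\rho^{\cR}\otimes\rho^{\cP}\big)\,,\qquad H(S|\cP):=-D\big(\rho\,\|\,I^S\otimes\rho^{\cP}\big)\,.
\end{align}
Superscripts denote restrictions, and $I^S$ stands for the trace on $\cL(S)$. By the Alicki--Fannes inequality~\cite{AF04}, $H(S|B)$ is uniformly continuous in the state, with a modulus that depends only on $|S|$.

For a sub-normalized state $\rho^{SB}$, the min-entropy $H_{\min}(S|B)$ is the largest $h$ such that $\rho^{SB}\le2^{-h}I^S\otimes\tau^B$ for some state $\tau$. The max-entropy is $H_{\max}(S|B):=-H_{\min}(S|E)$, where $E$ purifies $SB$. The smooth versions $H_{\min}^\delta$ and $H_{\max}^\delta$ are the maximum and the minimum of these quantities over sub-normalized states within purified distance $\delta$.

\subsection{Finite-Dimensional Results}

The following is~\cite[Theorem 3]{BCT16} with $\epsilon_1=\epsilon_2=\delta$ and $\epsilon_3=\epsilon_4=\delta^2/3$. Errors are measured in purified distance.

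\begin{theorem}[One-Shot State Redistribution~\cite{BCT16}]\label{th:bct}
For every pure state $\psi^{ABCR}$ and $\delta\in(0,1)$, there is a one-way protocol assisted by ebits that redistributes $\psi$ with error at most $15\delta$ and sends
\begin{align}
q\le\frac12\Big[H_{\max}^{\delta}(C|B)-H_{\min}^{\delta}(C|BR)\Big]+2\log\frac{3}{\delta^2}+2
\end{align}
qubits.
\end{theorem}

We also need the asymptotic equipartition property, with error terms that do not depend on the conditioning system. The second inequality below combines its max-entropy version with the bound $H_{\min}^{\epsilon}\le H_{\max}^{\epsilon'}-\log(1-(\epsilon+\epsilon')^2)$ from the same reference.

\begin{theorem}[Asymptotic Equipartition Property~\cite{Tom12}]\label{th:aep}
Let $\eta\in(0,\frac12)$, $n\ge\frac85\log(2/\eta^2)$ and $g:=4\log(2\sqrt{|S|}+1)\sqrt{\log(2/\eta^2)}$. For $n$ copies of any state $\rho^{SB}$,
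\begin{align}
H_{\min}^{\eta}(S^n|B^n)&\ge nH(S|B)-g\sqrt n\,,\\
H_{\min}^{1-2\eta}(S^n|B^n)&\le nH(S|B)+g\sqrt n+\log(1/\eta)\,.
\end{align}
\end{theorem}


\section{Modular Approach to State Redistribution}\label{sec:modular}

All systems in this section are finite-dimensional. Theorem~\ref{th:bct} pays separately for the fluctuations of two conditional entropies, and neither is controlled by $I(C;R|B)$. We therefore let Alice first re-encode $C$ in a new register $D$. She runs through all possible amounts of entanglement in superposition, and a catalyst absorbs the differences. Only the fluctuations of the conditional mutual information then remain.

Fix a pure state $\psi^{ABCR}$ with marginals $\rho_A,\rho_B,\rho_{AC},\rho_{BC}$, and an orthonormal basis $\{\ket c\}$ of $C$. For $z\in\mathbb C$ define
\begin{align}
a_c(z)&:=\rho_A^{-z}\bra c\rho_{AC}^{z}:AC\to A\,,\qquad b_c(z):=\rho_{BC}^{z}\ket c\rho_B^{-z}:B\to BC\,,\\
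f_\psi(z)&:=\sum_c\bra\psi a_c(z)\otimes b_c(z)\ket\psi=\bra\psi(\rho_A^{-z}\otimes\rho_{BC}^z)(\rho_{AC}^z\otimes\rho_B^{-z})\ket\psi\,.
\end{align}
Note that $f_{\psi^{\otimes n}}=f_\psi^n$.

\begin{lemma}\label{lem:f}
For real $t$, each of the operators
\begin{align}\label{eq:four}
\begin{split}
&\sum_c a_c(it)^\dagger a_c(it)\,,\qquad\sum_c a_c(\tfrac12+it)\,a_c(\tfrac12+it)^\dagger\,,\\
&\sum_c b_c(it)\,b_c(it)^\dagger\,,\qquad\sum_c b_c(\tfrac12+it)^\dagger b_c(\tfrac12+it)
\end{split}
\end{align}
is at most the identity. Moreover, $|f_\psi|\le1$ on the strip $0\le\Re z\le\frac12$, and
\begin{align}\label{eq:deriv}
f_\psi(0)=1\,,\qquad f_\psi'(0)=-I(C;R|B)\ln2\,.
\end{align}
\end{lemma}

\begin{proof}
The two sums on the left of~\eqref{eq:four} are at most $I$, because imaginary powers are contractions and $\sum_c\ket c\bra c=I$. The two on the right are the support projections of $\rho_A$ and $\rho_B$, because $\sum_c\bra c\rho_{AC}\ket c=\rho_A$ and $\sum_c\bra c\rho_{BC}\ket c=\rho_B$. We can write
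\begin{align}
f_\psi=\sum_c\langle b_c^\dagger\psi|a_c\psi\rangle=\sum_c\langle a_c^\dagger\psi|b_c\psi\rangle\,.
\end{align}
The Cauchy--Schwarz inequality gives $|f_\psi|\le1$ on $\Re z=0$ from the first form, and on $\Re z=\frac12$ from the second. As a finite sum of exponentials with real exponents, $f_\psi$ is bounded on the strip, so the three-lines theorem applies. Finally, the support projections fix $\psi$. Hence $f_\psi(0)=1$ and $f_\psi'(0)=[H(A)-H(BC)-H(AC)+H(B)]\ln2$. This is~\eqref{eq:deriv}, since $H(A)=H(RBC)$ and $H(AC)=H(RB)$.
\end{proof}

Let $K$ be the Fej\'er kernel, scaled to be the probability density with $\int K(t)2^{ist}\,dt=(1-|s|)_+$. For $x\ge0$ and $w>0$ define
\begin{align}
\Lambda_\psi(x,w):=\int K(t)\,2^{ixt/w}f_\psi(it/w)\,dt\,.
\end{align}
If $f_\psi(it)$ were the expectation of $2^{-itX}$ for a random variable $X$, then $\Lambda_\psi(x,w)\approx1$ would say that $|X-x|\ll w$ with high probability. In general there is no such random variable, but the condition still suffices for coding.

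\begin{theorem}[One-Shot Bound from the Modular Function]\label{th:oneshot}
Let $\delta\in(0,1)$ and suppose that $\Re\Lambda_\psi(x,w)>1-\delta^2/2$. Then there is a one-way protocol, assisted by a finite-dimensional pure entangled state, that redistributes $\psi$ with error at most $17\delta$ and sends
\begin{align}
q\le\frac12(x+w)+4\log\frac1\delta+6
\end{align}
qubits.
\end{theorem}

\begin{proof}
Spectral decomposition of the marginals gives finite sums over real frequencies,
\begin{align}
a_c(z)=\sum_u2^{uz}a_c^u\,,\qquad b_c(z)=\sum_y2^{-yz}b_c^y\,.
\end{align}
For $s\in\mathbb R$ we collect the frequencies in a window of width $w$,
\begin{align}
a_{c,s}:=w^{-1/2}\sum_{u\in[s,s+w)}a_c^u\,,\qquad b_{c,s}:=w^{-1/2}\sum_{y-x\in[s,s+w)}b_c^y\,.
\end{align}
The set of $s$ for which both $u$ and $y-x$ lie in the window has length $(w-|x+u-y|)_+$. Therefore
\begin{align}\label{eq:value}
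\int ds\sum_c\bra\psi a_{c,s}\otimes b_{c,s}\ket\psi=\sum_{c,u,y}\Big(1-\frac{|x+u-y|}{w}\Big)_+\bra\psi a_c^u\otimes b_c^y\ket\psi=\Lambda_\psi(x,w)\,.
\end{align}
Next we apply Lemma~\ref{lem:plancherel} (Appendix) to each of the four bounds in Lemma~\ref{lem:f}, and get
\begin{align}\label{eq:cont}
\begin{split}
\int ds\sum_c a_{c,s}^\dagger a_{c,s}\le I\,,&\qquad\int ds\sum_c2^{s}a_{c,s}a_{c,s}^\dagger\le I\,,\\
\int ds\sum_c b_{c,s}b_{c,s}^\dagger\le I\,,&\qquad\int ds\sum_c2^{-s}b_{c,s}^\dagger b_{c,s}\le2^{x+w}I\,.
\end{split}
\end{align}
On the left, the function $h$ of Lemma~\ref{lem:plancherel} is a normalized indicator function. For the upper right bound, we write $2^{s/2}a_{c,s}=\sum_uh(u-s)2^{u/2}a_c^u$ with $h(r)=w^{-1/2}2^{-r/2}1_{[0,w)}(r)$, so that $\|h\|_2^2\le1$. For the lower right bound, we write $2^{-s/2}b_{c,s}=\sum_yh(y-s)2^{-y/2}b_c^y$ with $h(r)=w^{-1/2}2^{r/2}1_{[x,x+w)}(r)$, so that $\|h\|_2^2\le2^{x+w}$.

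The operators $a_{c,s}$ and $b_{c,s}$ are step functions of $s$ with bounded support. Cut their joint support into finitely many intervals on which they and $\lfloor s\rfloor$ are constant. Let $m$ run over pairs consisting of an index $c$ and such an interval. Let $a_m,b_m$ be the values of $a_{c,s},b_{c,s}$ on the interval, times the square root of its length, and let $k_m:=\lfloor s\rfloor$. With $\beta:=2^{x+w+1}$, we obtain $\sum_m\bra\psi a_m\otimes b_m\ket\psi=\Lambda_\psi(x,w)$ from~\eqref{eq:value}, and from~\eqref{eq:cont}
\begin{align}\label{eq:weighted}
\sum_ma_m^\dagger a_m\le I\,,\quad\sum_m2^{k_m}a_ma_m^\dagger\le I\,,\quad\sum_mb_mb_m^\dagger\le I\,,\quad\sum_m2^{-k_m}b_m^\dagger b_m\le\beta I\,.
\end{align}

We now remove the weights. Let $L>\max_m|k_m|$, and let $T_A$ and $T_B$ be copies of $\bigoplus_{j=1}^L\mathbb C^{2^j}$. Write $\ket{j,p}$ for the basis vectors and $\Pi_j$ for the projection onto the $j$-th summand. The catalyst is
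\begin{align}
\ket\Gamma:=L^{-1/2}\sum_{j=1}^L2^{-j/2}\sum_{p=1}^{2^j}\ket{j,p}^{T_A}\ket{j,p}^{T_B}\,.
\end{align}
Let $\nu=(m,j,p,p')$ run over all tuples for which $e_\nu:=\ket{j-k_m,p'}\bra{j,p}$ is defined, and put
\begin{align}
\hat a_\nu:=2^{-(j-k_m)/2}\,a_m\otimes e_\nu\,,\qquad\hat b_\nu:=2^{-j/2}\,b_m\otimes e_\nu\,.
\end{align}
For fixed $m$ and $j$ we have
\begin{align}
\sum_{p,p'}e_\nu^\dagger e_\nu=2^{j-k_m}\Pi_j\,,\quad\sum_{p,p'}e_\nu e_\nu^\dagger=2^j\Pi_{j-k_m}\,,\quad\sum_{p,p'}\bra\Gamma e_\nu\otimes e_\nu\ket\Gamma=\frac{2^{j-k_m/2}}{L}\,.
\end{align}
The first two identities turn~\eqref{eq:weighted} into
\begin{align}\label{eq:flat}
\sum_\nu\hat a_\nu^\dagger\hat a_\nu\le I\,,\quad\sum_\nu\hat a_\nu\hat a_\nu^\dagger\le I\,,\quad\sum_\nu\hat b_\nu\hat b_\nu^\dagger\le I\,,\quad\sum_\nu\hat b_\nu^\dagger\hat b_\nu\le\beta I\,.
\end{align}
Let $D$ be a register with basis $\{\ket\nu\}$. By~\eqref{eq:flat}, the maps
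\begin{align}
X:=\sum_\nu\hat a_\nu\otimes\ket\nu:ACT_A\to AT_AD\,,\qquad Y:=\sum_\nu\hat b_\nu\otimes\bra\nu:BT_BD\to BCT_B
\end{align}
are contractions. Put $\Psi:=\psi\otimes\Gamma$. Then $\xi:=X\Psi$ and $\zeta:=Y^\dagger\Psi$ are vectors of norm at most one on the same registers $AT_ABT_BDR$. The third identity gives
\begin{align}
\langle\zeta|\xi\rangle=\sum_m\Big(1-\frac{|k_m|}{L}\Big)\bra\psi a_m\otimes b_m\ket\psi\,.
\end{align}
This tends to $\Lambda_\psi(x,w)$ as $L\to\infty$. We fix $L$ so large that $|\langle\zeta|\xi\rangle|\ge1-\delta^2/2\ge\sqrt{1-\delta^2}$. The unit vector $\phi:=\xi/\|\xi\|$ is then within purified distance $\delta$ of both $\xi$ and $\zeta$.

\begin{framed}
\noindent\textbf{Protocol for $\psi^{ABCR}$ with catalyst $\Gamma^{T_AT_B}$ and ebits}
\begin{enumerate}
\item Alice applies a channel that has $X$ as one of its Kraus operators.
\item The parties move $D$ to Bob with the protocol of Theorem~\ref{th:bct} for the state $\phi$, using $AT_A$ and $BT_B$ as side information.
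\item Bob applies a channel that has $Y$ as one of its Kraus operators. The registers $T_A$ and $T_B$ are discarded.
\end{enumerate}
\end{framed}

The state after the first step dominates $\ket\xi\bra\xi$, so it is within $\delta$ of $\phi$. The second step preserves $\phi$ up to $15\delta$. The third step maps $\phi$ to within $\delta$ of $\Psi$, because $\bra\Psi Y\ket\phi=\langle\zeta|\phi\rangle$. The total error is thus at most $17\delta$.

It remains to bound the cost. Let $D'$ be a copy of $D$. The vector $\xi$ arises from $\Psi\otimes\sum_\nu\ket\nu^{D'}\ket\nu^D$ by applying $\sum_\nu\hat a_\nu\otimes\bra\nu^{D'}$. This operator is a contraction by~\eqref{eq:flat}, and it does not act on $DBT_BR$. The same reasoning applies to $\zeta$ with the operator $\sum_\nu\hat b_\nu^\dagger\otimes\bra\nu^{D'}$, whose norm is at most $\sqrt\beta$. Hence
\begin{align}
\xi^{DBT_BR}\le I^D\otimes\Psi^{BT_BR}\,,\qquad\zeta^{DAT_AR}\le\beta\,I^D\otimes\Psi^{AT_AR}\,.
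\end{align}
Using $\xi$ and $\zeta$ as smoothing states, we find $H_{\min}^\delta(D|BT_BR)_\phi\ge0$ and $H_{\max}^\delta(D|BT_B)_\phi\le\log\beta$. Theorem~\ref{th:bct} then gives $q\le\frac12(x+w+1)+2\log(3/\delta^2)+2$, which implies the claim.
\end{proof}

The bound depends on the state only through $f_\psi$, and these functions form a normal family regardless of the dimensions. This has the following consequence.

\begin{proposition}[Semicontinuity of the Rate]\label{prop:lsc}
Let $\psi_1,\psi_2,\dots$ be pure states of four finite-dimensional systems, of arbitrary dimensions, with $I(C;R|B)_{\psi_k}\le J$ for some $J\in(0,\infty)$. For all $\mu,\epsilon>0$ there is $n_0$ with the following property. For every $n\ge n_0$, there are infinitely many $k$ such that $\psi_k^{\otimes n}$ has an entanglement-assisted one-way protocol with error at most $\epsilon$ and cost at most $n(J/2+\mu)$.
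\end{proposition}

\begin{proof}
Write $f_k:=f_{\psi_k}$. By Montel's theorem we may pass to a subsequence that converges locally uniformly on the open strip $0<\Re z<\frac12$. The limit $f$ is analytic and $|f|\le1$. We first show that there is $x\in[0,J]$ such that, for every $z$ with $\Re z>0$,
\begin{align}\label{eq:lln}
\lim_{n\to\infty}f(z/n)^n=2^{-xz}\,.
\end{align}
The map $z\mapsto\cot\pi z$ takes the strip conformally onto the right half-plane and sends $0$ to $\infty$. If $f_k\not\equiv1$, then $\Re f_k<1$ on the open strip by the maximum principle. So $1/(1-f_k)$, viewed as a function of $\cot\pi z$, maps the right half-plane to itself. By~\eqref{eq:deriv}, its constant in Lemma~\ref{lem:jwc} (Appendix) is
\begin{align}
\lim_{z\downarrow0}\frac{\tan\pi z}{1-f_k(z)}=\frac{\pi}{I(C;R|B)_{\psi_k}\ln2}\ge\frac{\pi}{J\ln2}\,.
\end{align}
Consequently, on the whole open strip,
\begin{align}\label{eq:julia}
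\Re\big(1-f_k(z)\big)\ge\frac{\pi}{J\ln2}\,|1-f_k(z)|^2\,\Re\cot\pi z\,.
\end{align}
This inequality also holds if $f_k\equiv1$, and it passes to the limit $f$. If $f\equiv1$, we take $x=0$. Otherwise we apply Lemma~\ref{lem:jwc} to $1/(1-f)$. By~\eqref{eq:julia}, its constant equals $\pi/(x\ln2)$ for some $x\in(0,J]$. The lemma then gives $f(z/n)=1-xz\ln2/n+o(1/n)$, and~\eqref{eq:lln} follows.

Next we carry~\eqref{eq:lln} over to the imaginary axis. Put $G_{k,n}(z):=2^{xz}f_k(z/n)^n$. These entire functions are bounded by $2^{x/2}$ on the closed strip, and
\begin{align}
\Lambda_{k,n}:=\Lambda_{\psi_k^{\otimes n}}(nx,n\mu)=\int K(t)\,G_{k,n}(it/\mu)\,dt\,.
\end{align}
We claim that
\begin{align}\label{eq:double}
\lim_{n\to\infty}\limsup_{k\to\infty}|1-\Lambda_{k,n}|=0\,.
\end{align}
For each $n\ge2$, choose $k(n)$ such that $|1-\Lambda_{k(n),n}|$ is within $1/n$ of the limit superior. Choose it also so large that $|f_{k(n)}(z/n)-f(z/n)|\le n^{-2}$ whenever $1/n\le\Re z\le\frac12$ and $|\Im z|\le n$. By~\eqref{eq:lln}, the functions $G_{k(n),n}$ tend to $1$ pointwise on the open strip. Each of them is the Poisson integral of its boundary values. Any weak$^*$ limit point of these boundary values in $L^\infty$ therefore has Poisson integral $1$, and so it equals $1$ almost everywhere. Thus the boundary values tend to $1$ in the weak$^*$ topology. Since $K$ is integrable, $\Lambda_{k(n),n}\to1$, which proves~\eqref{eq:double}.

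We may assume $\epsilon<1$ and set $\delta:=\epsilon/17$. For large $n$, \eqref{eq:double} gives $\Re\Lambda_{k,n}>1-\delta^2/2$ for all sufficiently large $k$ in the subsequence. Theorem~\ref{th:oneshot} yields error $\epsilon$ at cost $n(x+\mu)/2+4\log(1/\delta)+6$. This is at most $n(J/2+\mu)$ once $n$ is large.
\end{proof}


\section{Achievability Bounds}\label{sec:ach}

We now define the task for von Neumann algebras. The system to be moved is described only by the growth of Bob's algebra.

\begin{definition}[Source]\label{def:source}
A source consists of a unit vector $\psi$ in a separable Hilbert space $\cH$ and of factors $\cR$ and $\cN\subset\cM$ on $\cH$. We require that $\cR$ commutes with $\cM$ and that $r\otimes m\mapsto rm$ extends to a normal representation of $\cR\otimes\cM$. Initially Bob holds $\cN$ and Alice holds $(\cR\cup\cN)'$. At the end Bob is to hold $\cM$ and Alice $(\cR\cup\cM)'$. The source is called injective if $\cR$, $\cN$ and $\cM$ are injective.
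\end{definition}

The requirement on $r\otimes m\mapsto rm$ is the split property, and it is automatic if $\cR$ is of type I. We write $\rho$ for the normal state that $\psi$ induces on $\cR\otimes\cM$. The quantity $I(\cM;\cR|\cN)\in[0,\infty]$ is defined from $\rho$ by~\eqref{eq:main}. For four separable Hilbert spaces it agrees with the extension in~\cite{Shi16}, since the latter is lower semicontinuous and monotone under local channels. The $n$-fold tensor power of a source is again a source.

Alice's and Bob's algebras need not be split from each other, so we describe joint states as follows. A \emph{configuration} is a triple $(\cR,\cA,\cB)$ of algebras, held by the reference, Alice and Bob, together with a state on $\cR\otimes_{\max}\cA\otimes_{\max}\cB$. The state is required to be a vector state for commuting normal representations of the three algebras.

\begin{definition}[State Redistribution for von Neumann Algebras]\label{def:protocol}
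A protocol is a finite sequence of steps of three kinds.
\begin{enumerate}
\item Entanglement is supplied: $\cA$ and $\cB$ become $\cA\otimes\cE_A$ and $\cB\otimes\cE_B$. Here $\cE_A$ and $\cE_B$ are commuting algebras on an additional Hilbert space, which is in a fixed vector state.
\item One party applies a channel to its algebra.
\item One party holds an algebra of the form $\cP\otimes\cL(Q)$ and hands $\cL(Q)$ to the other.
\end{enumerate}
The cost is the sum of $\log|Q|$ over the messages from Alice to Bob. The protocol is one-way if Bob sends nothing. It redistributes a source with error $\epsilon$ if it takes the initial configuration defined by $\psi$ to within purified distance $\epsilon$ of the final configuration defined by $\psi$.
\end{definition}

The error thus controls all joint observables of the three parties uniformly. No step increases the purified distance. A one-way protocol can be rearranged so that it consists of a supply of entanglement, a channel of Alice, one message, and a channel of Bob. Our coding theorem is the following.

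\begin{theorem}[Achievability for Injective Sources]\label{th:ach}
Consider an injective source with $I(\cM;\cR|\cN)<\infty$. For all $\mu,\epsilon>0$ there is $n_0$ such that, for every $n\ge n_0$, a one-way protocol redistributes $n$ copies with error at most $\epsilon$ and cost
\begin{align}
q\le n\cdot\Big[\frac12I(\cM;\cR|\cN)+\mu\Big]\,.
\end{align}
If $\cN$ is of type \textup{III}$_1$, the protocol can be chosen to use no entanglement assistance.
\end{theorem}

The link to finite dimensions is the next lemma, which we also use for the converse.

\begin{lemma}[Finite-Dimensional Approximation]\label{lem:approx}
For every injective source there are pure states $\psi_k^{ABCR}$, on finite-dimensional systems depending on $k$, and numbers $\delta_k\to0$ with the following properties.
\begin{itemize}
\item[(a)] A protocol for $\psi_k^{\otimes n}$ yields a protocol for $n$ copies of the source, and conversely. The messages keep their sizes and directions, and the error grows by at most $n\delta_k$.
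\item[(b)] For every channel from $\cR$ to a finite-dimensional system $S$, there are channels from $R$ to $S$ under which $H(S|B)_{\psi_k}\to H(S|\cN)$ and $H(S|BC)_{\psi_k}\to H(S|\cM)$.
\item[(c)] We have $I(C;R|B)_{\psi_k}\to I(\cM;\cR|\cN)$.
\end{itemize}
Moreover, \eqref{eq:diff} holds whenever $I(\cR;\cN)<\infty$.
\end{lemma}

\begin{proof}
Adjoin a copy of $\cW$ to the reference, and another copy to both $\cN$ and $\cM$. Put each copy in a normal state that is in product with $\rho$ and is purified by Alice. By Lemma~\ref{lem:ancilla} (Appendix), this does not change what protocols can achieve. It does not change the information quantities in the statement either, since the old and the new state are images of each other under local channels that respect $\cN\subset\cM$. By (W1) we may therefore assume that $\cR$, $\cN$ and $\cM$ are all isomorphic to $\cW$. We choose decompositions as in (W2) for the three factors separately. No relation between $\cN_l$ and $\cM_l$ is assumed.

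Given $k$ and $l$, define $R$ and $B$ by $\cL(R)=\cR_k$ and $\cL(B)=\cN_l$. The restriction of $E_l^{\cM}$ to $\cN_l$ is a channel from $\cM_l$ to $B$. Take a Stinespring isometry for it, and call the finite-dimensional environment $C$. Apply this isometry to $\rho^{\cR_k\cM_l}$, and let $\psi_k^{ABCR}$ purify the result. Then $\psi_k^{RB}$ is the restriction of $\rho\circ(\id\otimes E_l^{\cM})$ to $\cR_k\otimes\cN_l$, so that
\begin{align}\label{eq:close}
\big\|\psi_k^{RB}-\rho^{\cR_k\cN_l}\big\|\le\big\|\rho\circ(\id\otimes E_l^{\cM})-\rho\big\|\,.
\end{align}
The right-hand side tends to zero with $l$ by~\eqref{eq:tail}. By the Alicki--Fannes inequality and martingale convergence, we can fix $l=l(k)\ge k$ so large that
\begin{align}\label{eq:choice}
\big|H(R|B)_{\psi_k}-H(R|\cN)_\rho\big|\le\frac1k\,,\qquad\big|H(R|BC)_{\psi_k}-H(R|\cM)_\rho\big|\le\frac1k\,.
\end{align}

For (a), define
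\begin{align}
\delta_k:=P\big(\rho^{\cR\cN},\,\psi_k^{RB}\otimes\omega_k^{\cR}\otimes\omega_l^{\cN}\big)+P\big(\rho,\,\rho^{\cR_k\cM_l}\otimes\omega_k^{\cR}\otimes\omega_l^{\cM}\big)\,.
\end{align}
This tends to zero by~\eqref{eq:tail} and~\eqref{eq:close}. For $n$ copies, each of the two distances grows by at most a factor $n$. By Lemma~\ref{lem:uhlmann} (Appendix), Alice can pass in either direction between the initial configuration of the source and a purification of $\psi_k^{RB}\otimes\omega_k^{\cR}\otimes\omega_l^{\cN}$, at the price of the first distance. In the same way she can pass between the final configuration and a purification of $\rho^{\cR_k\cM_l}\otimes\omega_k^{\cR}\otimes\omega_l^{\cM}$, at the price of the second. By Lemma~\ref{lem:ancilla}, Bob's factors $\omega_l^{\cN}$ and $\omega_l^{\cM}$ can be added and removed for free, and the factor $\omega_k^{\cR}$ has no effect on the task. Finally, Bob can pass exactly between $\rho^{\cR_k\cM_l}$ and $\psi_k^{RBC}$ by applying or undoing the isometry. What is left are the initial and final configurations of $\psi_k$. None of these steps uses communication, so (a) follows.

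For (b), let $\alpha:\cL(S)\to\cR$ be the given channel, and use $E_k^{\cR}\circ\alpha$ for $\psi_k$. By~\eqref{eq:tail} and~\eqref{eq:close}, the resulting state on $SB$ is within $o(1)$ of the restriction of $\rho\circ(\alpha\otimes\id)$ to $\cL(S)\otimes\cN_{l(k)}$. Since $S$ is fixed, the Alicki--Fannes inequality and martingale convergence give $H(S|B)_{\psi_k}\to H(S|\cN)$. The argument for $BC$ is the same, with $\cM_{l(k)}$ in place of $\cN_{l(k)}$.

For (c), the inclusion $\cR_k\subset\cR$ is one of the channels in~\eqref{eq:main}. So~\eqref{eq:choice} gives $I(C;R|B)_{\psi_k}\le I(\cM;\cR|\cN)+2/k$. In the other direction, strong subadditivity gives $I(C;R|B)\ge H(S|B)-H(S|BC)$ for every channel from $R$ to $S$. Together with (b), this shows that $\liminf_kI(C;R|B)_{\psi_k}\ge I(\cM;\cR|\cN)$.

Lastly, \eqref{eq:choice} says that $I(C;R|B)_{\psi_k}$ is within $2/k$ of $I(\cR_k;\cM)-I(\cR_k;\cN)$. Martingale convergence in $k$ and (c) give~\eqref{eq:diff}.
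\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ach}]
Take the states $\psi_k$ of Lemma~\ref{lem:approx} and set $J:=I(\cM;\cR|\cN)+\mu$. By (c), all but finitely many of them have conditional mutual information at most $J$. Apply Proposition~\ref{prop:lsc} to these, with parameters $\mu/2$ and $\epsilon/3$. For each $n\ge n_0$ it provides protocols for infinitely many $k$, so we can choose $k$ with $n\delta_k\le\epsilon/3$. By (a), we obtain a one-way protocol for the source with error at most $2\epsilon/3$ and the stated cost.

Now let $\cN$ be of type III$_1$. In the protocol just built, Bob's share of the entanglement is a finite tensor product $\cE$ of matrix algebras and copies of $\cW$. It is in some normal state $\tau$, and Alice holds its commutant. Put $\cP:=\cN^{\otimes n}$ and $\sigma:=(\rho^{\cR\cN})^{\otimes n}$. By (W1) we have $\cP\cong\cW$. By~\eqref{eq:tail}, for large $l$ the state $\sigma$ is arbitrarily close to $\sigma^{\cR^{\otimes n}\cP_l}\otimes\omega_l^{\cP}$. By (W1) and (W3), there is an isomorphism $\cP_l^c\cong\cP_l^c\otimes\cE$ that takes $\omega_l^{\cP}$ arbitrarily close to $\omega_l^{\cP}\otimes\tau$. Hence some isomorphism $\cP\cong\cP\otimes\cE$ takes $\sigma$ to within purified distance $\epsilon/3$ of $\sigma\otimes\tau$. Bob applies this isomorphism, and Alice applies the channel of Lemma~\ref{lem:uhlmann}. This replaces the supply of entanglement, at an additional error of $\epsilon/3$.
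\end{proof}

The last step is a version, in the presence of a reference, of the embezzling property of type III$_1$ factors found in~\cite{LSWW24}. The case $\cN=\mathbb C$ of Theorem~\ref{th:ach} is state splitting, where the rate is half of Araki's mutual information $I(\cR;\cM)$.


\section{Converse Bounds}\label{sec:conv}

\subsection{Quantum Communication with Free Feedback}

The converse argument of~\cite{BCT16} follows the min-entropy of the reference given Bob through the protocol. It carries over once the reference has been reduced to a fixed finite-dimensional system.

\begin{theorem}[Strong Converse with Feedback]\label{th:conv}
Consider an injective source and a rate $r<\frac12I(\cM;\cR|\cN)$, where the right-hand side may be infinite. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every protocol for $n$ copies with cost at most $nr$ has error at least $1-2^{2-cn}$. The entanglement, the number of messages, and the sizes of Bob's messages are arbitrary.
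\end{theorem}

\begin{proof}
Fix a channel from $\cR$ to a finite-dimensional system $S$ with $\Delta:=H(S|\cN)-H(S|\cM)>2r$. Let $c\in(0,\frac14)$ be a constant to be chosen, and put $\eta:=2^{-cn}$. For large $n$ the hypotheses of Theorem~\ref{th:aep} hold. Suppose that some protocol has cost $q\le nr$ and error at most $1-4\eta$. By Lemma~\ref{lem:approx}(a), for all large $k$ there is a protocol for $\psi_k^{\otimes n}$ with the same cost and error at most $1-3\eta$. Apply the channel of Lemma~\ref{lem:approx}(b) to each copy of $R$. This commutes with the protocol and does not increase the error.

Let $h:=H_{\min}^\eta(S^n|B^n)$. By Uhlmann's theorem, an optimal smoothing state extends to a sub-normalized state on $(SABC)^n$ within distance $\eta$ of the true input. We run the protocol on this state. We claim that at every stage the marginal $\theta$ of $S^n$ and Bob satisfies
\begin{align}\label{eq:invariant}
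\theta\le2^{-h+2q'}\,I^{S^n}\otimes\tau
\end{align}
for some state $\tau$ of Bob's algebra, where $q'$ is the number of qubits he has received so far. This holds at the start. Alice's channels leave $\theta$ unchanged. Supplying entanglement, applying a channel on Bob's side, and sending a message to Alice preserve~\eqref{eq:invariant} with a new $\tau$. Suppose finally that Bob receives $Q$, so that $\theta$ is replaced by an extension $\theta'$. Averaging $\theta'$ over the $|Q|^2$ Weyl operators on $Q$ gives $\theta\otimes I^Q/|Q|$. Hence $\theta'\le|Q|^2\,\theta\otimes I^Q/|Q|$, and the claim follows.

The output is within $1-2\eta$ of the target, so~\eqref{eq:invariant} gives $H_{\min}^{1-2\eta}(S^n|B^nC^n)\ge h-2q$. We apply Theorem~\ref{th:aep} to both min-entropies. Its error terms depend on $|S|$ but not on $k$, so we can let $k\to\infty$ and obtain
\begin{align}
2r\ge\Delta-8\log\big(2\sqrt{|S|}+1\big)\sqrt{2c+1/n}-c\,.
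\end{align}
For sufficiently small $c$ and large $n$, this contradicts $\Delta>2r$.
\end{proof}

Theorems~\ref{th:ach} and~\ref{th:conv} together establish~\eqref{eq:main} for injective sources.

\subsection{Non-Injective Factors}

Let $\cP$ be a type II$_1$ factor with separable predual, and put $\cN:=\cP\otimes\cP$. The flip automorphism of $\cN$ is outer~\cite{Sak75}. The crossed product $\cM:=\cN\rtimes\mathbb Z_2$ is therefore a type II$_1$ factor, and it is injective if $\cP$ is. It is generated by $\cN$ and a unitary $v=v^\dagger$ with
\begin{align}\label{eq:flip}
(x\otimes I)\,v=v\,(I\otimes x)\qquad(x\in\cP)\,.
\end{align}
Let $\mathrm{tr}$ be the normalized trace of $\cM$, and let $\Omega\in L^2(\cM)$ be the trace vector. For $y\in\cM$, write $y^\circ\in\cM'$ for right multiplication by $y$. Then $y^\circ\Omega=y\Omega$ and $(y_1y_2)^\circ=y_2^\circ y_1^\circ$.

Fix a countable set $U$ of unitaries that is dense in the unitary group of $\cP$ for the trace $2$-norm. Let $u_0=I,u_1,u_2,\dots$ list the identity and all $x\otimes I$ and $I\otimes x$ with $x\in U$. Let $\cR$ consist of all bounded operators on $\ell^2$. The \emph{flip source} of $\cP$ is given by $\cR$, $\cN\subset\cM$ and
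\begin{align}
\ket\psi:=\sum_{i\ge0}\sqrt{p_i}\,\ket i\otimes u_i\Omega\in\ell^2\otimes L^2(\cM)\,,\qquad p_i:=2^{-i-1}\,.
\end{align}
All $u_i$ lie in $\cN$, so $\rho$ is invariant under the trace-preserving conditional expectation from $\cM$ onto $\cN$. By data processing, $I(\cM;\cR|\cN)=0$.

\begin{theorem}[Injectivity Is Necessary]\label{th:noninj}
If $\cP$ is injective, then one-way protocols redistribute its flip source with vanishing error at every positive rate. If $\cP$ is not injective, then there is $\epsilon_0>0$ such that every one-way protocol for the flip source has error at least $\epsilon_0$. This holds for any number of copies, any cost, and any entanglement.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{th:ach}. For the second, note that a protocol for $n$ copies gives a protocol for one copy with no larger error: the other copies are supplied as entanglement and discarded at the end. So we assume that there is a sequence of one-way protocols for one copy whose errors tend to zero, and we show that $\cP$ is injective. We suppress the index of the sequence, and write $\approx$ when the norm of a difference tends to zero along it.

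Consider the moment just before Bob's channel. Alice already holds her output algebra $\cM'$. Bob holds $\cB:=\cN\otimes\cE$, where $\cE$ contains his entanglement and the message. His channel is a unital completely positive map $\cD:\cM\to\cB$, and $V:=\cD(v)$ is a contraction in $\cB$. Represent the configuration at this moment by a vector. Since $\cR$ is a type I factor, this vector has the form $\sum_i\sqrt{p_i}\ket i\otimes\xi_i$, where $\cM'$ and $\cB$ act on the second tensor factor and commute.

The marginal on $\cR\otimes\cN$ is still the initial one, so $\bra{\xi_i}y\ket{\xi_j}=\mathrm{tr}(u_i^\dagger yu_j)$ for $y\in\cN$. It follows that $\xi:=\xi_0$ is a unit vector, that it induces the trace on $\cN$, and that $\xi_i=u_i\xi$. Now compare the output with the target on the elements $\ket i\bra0\otimes u_i^\circ\otimes I$ and $\ket0\bra0\otimes v^\circ\otimes v$. This gives $\langle u_i\xi|u_i^\circ\xi\rangle\to1$ for each fixed $i$, and $\langle v^\circ\xi|V\xi\rangle\to1$. In other words,
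\begin{align}\label{eq:mirror}
u_i\xi\approx u_i^\circ\xi\,,\qquad V\xi\approx v^\circ\xi\,.
\end{align}
Fix $x\in U$, and put $u:=x\otimes I$ and $\tilde u:=I\otimes x$. We use~\eqref{eq:flip}, \eqref{eq:mirror}, and the fact that $\cM'$ commutes with $\cB$, and find
\begin{align}\label{eq:inter}
uV\xi\approx v^\circ u\,\xi\approx v^\circ u^\circ\xi=\tilde u^\circ v^\circ\xi\approx V\tilde u^\circ\xi\approx V\tilde u\,\xi\,.
\end{align}

We now move to the standard form $L^2(\cB)=L^2(\cP)\otimes L^2(\cP)\otimes L^2(\cE)$. Let $\varphi$ be the normal state that $\xi$ induces on $\cB$, and let $\chi$ be its representative in the positive cone. The vector $\tilde u^\circ\xi$ also induces $\varphi$, so~\eqref{eq:mirror} gives $\|\tilde u\varphi\tilde u^\dagger-\varphi\|\to0$. The Powers--St{\o}rmer inequality $\|\tilde u\chi\tilde u^\dagger-\chi\|^2\le\|\tilde u\varphi\tilde u^\dagger-\varphi\|$~\cite{Tak} then yields $\tilde u\chi\approx\chi\tilde u$. For every $b\in\cB$ we have $\|b\chi\|=\|b\xi\|$, so~\eqref{eq:inter} gives $uV\chi\approx V\tilde u\chi$. Thus the vectors $\zeta:=V\chi$ satisfy
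\begin{align}\label{eq:central}
(x\otimes I)\,\zeta\approx\zeta\,(I\otimes x)\qquad(x\in U)\,.
\end{align}
Also, $\bra\zeta y\ket\zeta=\bra{V\xi}y\ket{V\xi}\to\mathrm{tr}(y)$ for every $y\in\cN$, by~\eqref{eq:mirror}.

Let $\Phi$ be a weak$^*$ limit point of the functionals $Z\mapsto\bra\zeta Z\otimes I\otimes I\ket\zeta$ on the bounded operators on the first copy of $L^2(\cP)$. It is a state that extends the trace of $\cP$. In~\eqref{eq:central}, the left multiplication acts on the first copy of $L^2(\cP)$, and the right multiplication is a unitary on the second copy. Therefore $\Phi(x^\dagger Zx)=\Phi(Z)$ for all $Z$ and all $x\in U$. By the Cauchy--Schwarz inequality and the density of $U$, the same holds for every unitary $x\in\cP$. So $\Phi$ is a hypertrace, and a type II$_1$ factor with a hypertrace is injective~\cite[Theorem 5.1]{Con76}.
\end{proof}


\section{Conclusion}\label{sec:concl}

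For injective factors on a separable Hilbert space, with the reference split from Bob and the commutant held by Alice, we have shown that the optimal entanglement-assisted rate of state redistribution is $\frac12I(\cM;\cR|\cN)$. One message suffices, and the strong converse holds with free feedback. This gives the conditional mutual information an operational meaning for all states on separable Hilbert spaces, and for local algebras of quantum fields that meet these assumptions. For non-injective factors, the one-way cost can be infinite although the conditional mutual information vanishes.

Several questions remain open. Our proof of achievability uses compactness, and it gives no bound on how fast the error decays. We have not bounded the entanglement consumption, except when $\cN$ is of type III$_1$, where none is needed. Theorem~\ref{th:noninj} concerns one-way protocols, and we do not know whether feedback restores~\eqref{eq:main} for non-injective factors. Finally, the split property excludes a reference region that touches Bob's region. The conditional mutual information can stay finite in that geometry, and it would be of interest to know whether it is still an achievable rate there.


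\appendix

\section{Miscellaneous Lemmas}

Let $\sigma$ be a normal state on $\cR\otimes\cB$. By a \emph{purification} of $\sigma$ we mean the configuration given by a vector that represents $\sigma$ in a normal representation of $\cR\otimes\cB$, with Alice holding the commutant. The initial and final configurations of a source are purifications of $\rho^{\cR\cN}$ and $\rho$. We use Uhlmann's theorem in the following form.

\begin{lemma}\label{lem:uhlmann}
Let $\sigma_1,\sigma_2$ be normal states on $\cR\otimes\cB$. A channel of Alice takes any purification of $\sigma_1$ to within purified distance $P(\sigma_1,\sigma_2)$ of any given purification of $\sigma_2$.
\end{lemma}

\begin{proof}
Let the purifications be given by $\xi_1\in\cH_1$ and $\xi_2\in\cH_2$. Apply the commutant formula for the fidelity on $\cH_1\oplus\cH_2$. It provides a contraction $v:\cH_1\to\cH_2$ that intertwines the two representations and satisfies $|\bra{\xi_2}v\ket{\xi_1}|=F(\sigma_1,\sigma_2)$. The map
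\begin{align}
a\mapsto v^\dagger av+\bra{\xi_2}a\ket{\xi_2}\,(I-v^\dagger v)
\end{align}
from the second commutant to the first is normal, unital and completely positive. The resulting state dominates the functional of the vector $v\xi_1$. Its fidelity with the state of $\xi_2$ is therefore at least $F(\sigma_1,\sigma_2)$.
\end{proof}

In particular, the choice of purification never matters.

\begin{lemma}\label{lem:ancilla}
Let $\tau$ be a normal state on a factor $\cE$.
\begin{itemize}
\item[(i)] If $\cE$ is given to Bob, purifications of $\sigma$ and of $\sigma\otimes\tau$ can be converted into each other exactly and without communication.
\item[(ii)] If $\cE$ is given to the reference, a purification of $\sigma_1\otimes\tau$ can be converted into one of $\sigma_2\otimes\tau$ with given messages and error if and only if the same holds for $\sigma_1$ and $\sigma_2$. Here Bob's algebras for $\sigma_1$ and $\sigma_2$ may differ.
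\end{itemize}
\end{lemma}

\begin{proof}
Represent $\tau$ by a vector and take product purifications. By the commutation theorem for tensor products~\cite{Tak}, Alice's algebra changes from $\cA$ to $\cA\otimes\cE'$. In (i), the pair $(\cE',\cE)$ is supplied as entanglement in one direction and discarded in the other. In (ii), a protocol for the smaller task serves for the larger one if Alice leaves $\cE'$ idle. Conversely, Alice can prepare the marginal on $\cE'$ herself, run the protocol for the larger task, and discard $\cE'$. The output and the target are then restrictions of those of the larger task, so the error does not grow.
\end{proof}

\begin{lemma}\label{lem:plancherel}
Let $\xi_u$ be finitely many vectors in a Hilbert space, indexed by real numbers $u$, and let $h\in L^2(\mathbb R)$. Then
\begin{align}
\int\Big\|\sum_uh(u-s)\,\xi_u\Big\|^2ds\le\|h\|_2^2\,\sup_{t\in\mathbb R}\Big\|\sum_u2^{iut}\xi_u\Big\|^2\,.
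\end{align}
\end{lemma}

\begin{proof}
The Fourier transform of $s\mapsto\sum_uh(u-s)\xi_u$ is that of $s\mapsto h(-s)$, multiplied by $\sum_ue^{-iut}\xi_u$. The claim follows from Plancherel's theorem.
\end{proof}

To obtain the first bound in~\eqref{eq:cont}, take $\xi_u=\bigoplus_ca_c^u\xi$ for an arbitrary vector $\xi$. The other three bounds use $2^{u/2}(a_c^u)^\dagger$, $(b_c^y)^\dagger$ and $2^{-y/2}b_c^y$ in place of $a_c^u$.

The last lemma is the half-plane form of the Julia--Wolff--Carath\'eodory theorem~\cite{LV29}.

\begin{lemma}\label{lem:jwc}
Let $G$ be an analytic map of the open right half-plane into itself, and define its constant as $\kappa:=\inf_{\Re\lambda>0}\Re G(\lambda)/\Re\lambda\in[0,\infty)$. Then $G(\lambda)/\lambda\to\kappa$ as $\lambda\to\infty$ in any sector $|\arg\lambda|\le\vartheta<\pi/2$.
\end{lemma}


\end{document}
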